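# Is Half an Eigenbasis Better Than None? Gauss-Newton and Adam Under Partial Basis Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as SOAP apply a diagonal preconditioner in an estimated eigenbasis, and a partly correct estimate is expected to give part of the benefit. We test this expectation on linear regression with generic eigenvectors, along the geodesic from the identity basis to the eigenbasis. For every spectrum, power and damping, we determine the full-batch and single-sample condition numbers of diagonal Gauss-Newton (GN) along the whole path, up to at most logarithmic factors. We find that (i) for undamped GN on power-law and spiked spectra, *every fixed interior point is essentially the worst orthonormal basis*: the condition number of $\mathrm{GN}^{-p}$ can rise from $\kappa$ to $\kappa^{1+p}$ before falling to $\kappa^{1-p}$; (ii) when the bulk dominates the spectrum, single-sample Adam is slower by a factor $\Theta(\sqrt\kappa)$ in the interior than at either end, under the best step-size rule; and (iii) damping proportional to the squared basis error removes the full-batch barrier and matches the best diagonal preconditioner up to a constant.

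## 1. Introduction

Liu et al. [8] separate a preconditioner into a *basis* and a *diagonal scaling*, and compare Adam with powers of the GN diagonal in the identity basis and in the eigenbasis. Practical methods lie between these two cases. SOAP [15], for instance, refreshes an approximate basis with occasional QR steps. To model such bases in experiments, Liu et al. interpolate geodesically between the identity and the eigenbasis, and treat the result as a basis of intermediate quality.

We ask whether it is one: *does moving the basis toward the eigenbasis make the optimizer faster?* For undamped preconditioners, it typically makes the worst-case rate polynomially slower until the basis is nearly exact.

**Contributions.** Table 1 shows the results on one family of spectra.

- **A law for the whole path (§3.2).** We find both condition numbers for every spectrum. A fixed partial alignment never beats plain gradient descent by more than a constant. It loses by an explicit factor, which for common spectra is the largest possible in any basis.
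- **Power and damping (§3.3).** We identify the basis errors for which $\mathrm{GN}^{-1/2}$ beats $\mathrm{GN}^{-1}$. For this model, that answers a question left open in [8]. We also find the best diagonal scaling.
- **Adam (§4).** We prove matching upper and lower bounds for the nonlinear dynamics of single-sample Adam, as defined in [8], and of signSGD.

*Table 1. Order of the iteration complexity (§2), without damping, for eigenvalues $\lambda_i\propto i^{-\nu}$ with $0<\nu<\frac12$. Here $\kappa=d^\nu$.*

| Basis | Full batch: $\mathrm{GN}^{-1}$ | Full batch: $\mathrm{GN}^{-1/2}$ | One sample: $\mathrm{GN}^{-1}$ | One sample: $\mathrm{GN}^{-1/2}$, Adam |
|---|---|---|---|---|
| Identity | $\kappa$ | $\kappa$ | $d$ | $d$ |
| Any fixed interior point | $\kappa^2$ | $\kappa^{3/2}$ | $d\kappa$ | $d\sqrt\kappa$ |
| Eigenbasis | $1$ | $\sqrt\kappa$ | $d$ | $d$ |

**Earlier work.** Diagonal $\mathrm{GN}^{-1}$ is Jacobi preconditioning. Its condition number is at most $d$ times that of the best diagonal scaling [13], and at most the square of it. Jambulapati et al. [6] prove the second bound and attain it with a two-block construction. The Jacobi-scaled condition number can also grow on specially built matrices during Jacobi's eigenvalue algorithm [4, 10]. We show that the worst case is *generic* under partial alignment, and we quantify it for every spectrum and power.

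Das et al. [3] and Maes et al. [9] document Adam's sensitivity to rotations. Xiao et al. [16] identify square-root Jacobi scaling in a high-dimensional limit of signSGD. Perturbation bounds for inexact eigenvectors are known for deflation [7]. Nam and Ahn [12] use upper bounds on the error of stale Shampoo to motivate adaptive damping. Our bounds are two-sided and cover basis errors of every size.

## 2. Preliminaries

Let $\ell(\theta)=\frac12\mathbb E[((\theta-\theta^*)^\top x)^2]$ with $x\sim\mathcal N(0,\Sigma)$. The GN matrix is $\Sigma=U\Lambda U^\top$. We normalize its eigenvalues as $\kappa=\lambda_1\ge\dots\ge\lambda_d=1$, and write $m$ for their arithmetic mean and $h$ for their harmonic mean. The spectrum *has a bulk* if at least half of the eigenvalues are at most a constant $M$. In that case $h\le2M$. Power laws have a bulk.

Given an orthonormal basis $V$, we work in its coordinates. Set $A=V^\top\Sigma V$, $D=\operatorname{diag}(A)$ and $\Delta=V^\top(\theta-\theta^*)$. The gradient is $g=A\Delta$, and $\hat g$ denotes its single-sample estimate. Entries of diagonal matrices carry one index, so $D_i\in[1,\kappa]$.

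**Diagonal preconditioners.** $\mathrm{GN}^{-p}$ multiplies the gradient by $P=(D+\alpha I)^{-p}$, with power $p\in[0,1]$ and damping $\alpha\ge0$. As in [8], we measure it by

$$K_\infty=\frac{\lambda_{\max}(PA)}{\lambda_{\min}(PA)},\qquad K_1=\frac{\operatorname{Tr}(PA)}{\lambda_{\min}(PA)}.$$

Plain gradient descent has $K_\infty=\kappa$ and $K_1=dm$. At full batch, the best constant step size contracts the error at rate $(K_\infty-1)/(K_\infty+1)$.

At batch size 1, $K_1$ gives an upper bound [8, Lemma 3]. The potential used there also gives a lower bound. Define

$$\mathcal T(\Delta_0)=\inf\sum_{t\ge0}\frac{\mathbb E[\ell^{(t)}]}{\ell^{(0)}}.$$

The infimum is over all rules that choose the step size $\eta_t\ge0$ before seeing the $t$-th sample. A rule may use the past and may know $\theta^*$. A loss that decays like $(1-1/T)^t$ has sum $T$, so $\mathcal T$ is an iteration complexity.

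**Lemma 1** *For single-sample updates with a fixed $P\succ0$, $\mathcal T(\Delta_0)$ is between $1$ and $3$ times $\operatorname{Tr}(PA)\,\Delta_0^\top P^{-1}\Delta_0/\Delta_0^\top A\Delta_0$. Hence $K_1\le\sup_{\Delta_0}\mathcal T\le3K_1$.*

**Interpolated bases.** We model generic eigenvectors by drawing $U$ from Haar measure on $SO(d)$. Its principal logarithm is almost surely real. The geodesic of [8] is $V=U^\gamma=\exp(\gamma\log U)$ for $\gamma\in[0,1]$. We call $s=1-\gamma$ the *basis error*. Then

$$A=W\Lambda W^\top,\qquad W=U^s,\qquad\|W-I\|\le\pi s.$$

**Notation.** We write $X\lesssim Y$ if for every $\delta>0$ there are $C,d_0$ such that $\Pr(X>CY)\le\delta$ for all $d\ge d_0$. We write $X\asymp Y$ if this holds in both directions. Constants may depend on $M$ where it is assumed, and on $\gamma$ where it is called fixed. They are otherwise uniform in the spectrum, $\gamma$, $p$ and $\alpha$.

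For a large universal constant $C_0$, set $L=1$ if $\operatorname{Tr}\Sigma\ge C_0\kappa\log d$, and $L=\log d$ otherwise. We write $X\approx Y$ for $Y\lesssim X\lesssim L^2Y$. Thus the lower bound in $\approx$ never loses a logarithm.

## 3. Gauss-Newton: a barrier between the identity and the eigenbasis

### 3.1. One spike: an exact formula

Take $\Lambda=\operatorname{diag}(\kappa,1,\dots,1)$, $p=1$ and $\alpha=0$. Fix $\kappa$ and $\gamma$, and let $d\to\infty$. Then $A=I+(\kappa-1)ww^\top$, where $w$ is the first column of $W$. In probability, $w_1\to\sin(\pi s)/(\pi s)$ and $\max_{i>1}|w_i|\to0$ (Section A.2). So $D=\operatorname{diag}(D_1,1,\dots,1)+o(1)$, with $D_1=1+(\kappa-1)w_1^2$.

Up to $o(1)$, the matrix $D^{-1/2}AD^{-1/2}$ is the identity on the complement of the span of $e_1$ and $w$. On that plane it has diagonal $(1,\kappa+1-D_1)$ and determinant $\kappa/D_1$. Therefore

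$$K_\infty+K_\infty^{-1}+2=\frac{D_1(\kappa+2-D_1)^2}{\kappa}+o(1).$$

For every $\kappa>1$, the right side peaks at $w_1^2=\frac13$, near $\gamma=0.45$, with value $4(\kappa+2)^3/(27\kappa)$. For $\kappa=100$, the condition number starts at 100, rises to about 1570, and ends at 1.

**Why alignment hurts.** Part of the sharp direction $w$ lies on coordinate 1, and the rest is spread too thinly to show on the diagonal. The spread part still forces a step size of order $1/\kappa$. The visible part makes GN shrink the step on coordinate 1 by a further factor of order $\kappa$. But coordinate 1 also carries a constant share of a flat direction, and that direction pays both factors.

### 3.2. Any spectrum: the interior can be the worst basis

Define the deterministic matrices $\hat D=\gamma^2\Lambda+s^2mI$ and $\hat P=(\hat D+\alpha I)^{-p}$. For positive diagonal $X,Y$, let

$$\Phi(X,Y)=\gamma^2\|XY\|+\frac{s^2}{d}\big(\|X\|\operatorname{Tr}Y+\|Y\|\operatorname{Tr}X\big).$$

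**Theorem 2 (Interpolation law)** *For every spectrum and all $\gamma,p\in[0,1]$ and $\alpha\ge0$,*

$$\Phi(\hat P,\Lambda)\lesssim\lambda_{\max}(PA)\lesssim L\,\Phi(\hat P,\Lambda),$$

$$\Phi(\hat P^{-1},\Lambda^{-1})\lesssim\lambda_{\min}(PA)^{-1}\lesssim L\,\Phi(\hat P^{-1},\Lambda^{-1}),$$

*and $\operatorname{Tr}(PA)\asymp\operatorname{Tr}(\hat P\hat D)$.*

**Corollary 3** *Let $\alpha=0$. At $\gamma=0$, $K_\infty\approx\kappa$ and $K_1\approx dm$. For fixed $\gamma\in(0,1)$,*

$$K_\infty\approx H\kappa,\qquad K_1\approx H\,dm,\qquad H=1+\frac1h\Big(\frac\kappa m\Big)^p.$$

The slowdown $H$ is the same in both batch regimes. We compare it with a ceiling over all bases, whose full-batch case at $p=1$ follows from [6, 13].

**Lemma 4** *Let $\alpha=0$. In every orthonormal basis, $K_\infty\le\kappa\min(\kappa,d)^p$ and $K_1\le dm(\kappa/m)^p$.*

For every spectrum with a bulk, each fixed interior point is therefore *within a constant factor of the worst basis* at batch size 1. The same holds at full batch if also $\kappa/m\asymp\min(\kappa,d)$. This covers any bounded number of spikes above a bounded bulk. It also covers power laws $\lambda_i=(d/i)^\nu$ with $\nu\ne1$, since $m\asymp1$ for $\nu<1$ and $m\asymp\kappa/d$ for $\nu>1$. At $\nu=1$ the bounds differ by $(\log d)^p$.

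### 3.3. Which power, and how much damping?

**Corollary 5** *Suppose the spectrum has a bulk. Uniformly along the path,*

$$K_\infty\approx\kappa\big(\rho^{-p}+s^4\rho^{p}\big),\qquad\rho=\frac{\gamma^2\kappa+s^2m+\alpha}{\gamma^2+s^2m+\alpha}.$$

Here $\rho^p$ is the ratio of the largest to the smallest entry of $\hat P$. Increasing this ratio helps until it reaches $s^{-2}$, and hurts afterwards.

**Choosing the power.** For $\rho>1$, the formula is smaller at $p=\frac12$ than at $p=1$ exactly when $s>\rho^{-3/8}$. For example, take an undamped power law with $\nu<1$, and let $s=\kappa^{-r}$ with $r>0$. Then $\rho\asymp\kappa$. The best of the three methods, by a polynomial factor, is

- gradient descent for $r<\frac18$;
- $\mathrm{GN}^{-1/2}$ for $\frac18<r<\frac38$;
- $\mathrm{GN}^{-1}$ for $r>\frac38$.

**Choosing the damping.** The barrier comes from the scaling rule. With the best diagonal scaling, alignment helps monotonically, up to constants.

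**Theorem 6 (Optimal scaling)** *Suppose the spectrum has a bulk. Uniformly along the path, the infima over all positive diagonal $P$ satisfy*

$$\inf_PK_\infty\asymp1+s^2\kappa,\qquad\inf_PK_1\asymp d(1+s^2m).$$

*The first order is attained by $\mathrm{GN}^{-1}$ with $\alpha=\pi^2s^2\kappa$, and the second by $P=\Lambda^{-1}+s^2I$.*

Misalignment already adds about $s^2$ times the *mean* eigenvalue to the diagonal. The damping that removes the full-batch barrier is about $s^2$ times the *largest* eigenvalue.

**Beyond the geodesic.** An ordinary basis update can produce the same effect.

**Proposition 7** *Let $\Sigma=I+\frac{\kappa-1}{d}\mathbf 1\mathbf 1^\top$ with $\kappa=\sqrt d$, and let $\alpha=0$. In the identity basis, $K_\infty=\kappa$ and $K_1\asymp d$. After one step of orthogonal iteration, so that $V$ is the orthogonal QR factor of $\Sigma$, we have $K_1\asymp d\kappa^p$. Moreover $K_\infty\asymp\kappa^{3/2}$ for $p=1$, and $K_\infty\asymp\kappa\log\kappa$ for $p=\frac12$.*

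Proofs for this section are in Appendix A.

## 4. Stochastic regime: Adam meets the barrier under any step-size rule

**Setup.** We study $\Delta_{t+1}=\Delta_t-\eta_tu_t$ at batch size 1, with either

$$u_i=\hat g_i\big/\sqrt{\mathbb E[\hat g_i^2]}\quad\text{(Adam, as defined in [8])}\qquad\text{or}\qquad u_i=\operatorname{sign}(\hat g_i).$$

The second is signSGD, or Adam with $\beta_1=\beta_2=0$. We set $u=0$ at $\Delta=0$.

After a scalar rescaling, Adam's preconditioner is within a constant factor of $\mathrm{GN}^{-1/2}$ at each step [8, Corollary 2]. This alone does not transfer a rate. The factor varies with the coordinate and the iterate, so it can couple slow directions to fast ones. We control this coupling when the bulk dominates $\operatorname{Tr}\Sigma^2$.

**Theorem 8 (Barrier for Adam)** *Suppose $\sum_i\lambda_i^2\le Md$. For both updates,*

$$\sup_{\Delta_0}\mathcal T\asymp\begin{cases}d,&\gamma\in\{0,1\},\\ d\sqrt\kappa,&\gamma\in(0,1)\text{ fixed}.\end{cases}$$

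*For each fixed interior $\gamma$, the lower bound holds for the same initial error $\theta^{(0)}-\theta^*=e_1$.*

With one spike of size $\sqrt d$, the complexity is $d$ in either endpoint basis and $d^{5/4}$ halfway between them. No warm-up, restart or adaptive schedule reduces this cumulative loss. The proof is in Appendix B.

## 5. Discussion

Distance to the eigenbasis is a poor measure of basis quality unless the scaling is adjusted to the basis error. Corollary 5 suggests keeping the range of the diagonal below $s^{-2}$, through either a smaller power or more damping. The experiments of [8] tune the damping, so they do not conflict with our undamped bounds.

The barrier concerns hard targets and asymptotic rates. Averaged over $\Delta_0\sim\mathcal N(0,I)$, Lemma 1 gives undamped GN a cumulative loss of order $\operatorname{Tr}D^{1-p}\operatorname{Tr}D^p\le d^2m$, which is no worse than SGD in any basis. Our full-batch statements concern GN with constant step sizes. Extending Theorem 8 to all spectra, and to running averages with $0<\beta_2<1$, remains open.

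## Appendix A. Proofs for Gauss-Newton

The positive constants $c,C$ may change from line to line. Write $q=\Delta^\top A\Delta=2\ell$. By Wick's formula and Cauchy–Schwarz,

$$qA\preceq\mathbb E[\hat g\hat g^\top]=qA+2gg^\top\preceq3qA.\tag{1}$$

### A.1. Proof of Lemma 1

Let $N=\Delta^\top P^{-1}\Delta$ and $T=\operatorname{Tr}(PA)$. Given the past, (1) yields

$$\mathbb E[N_{t+1}]-N_t=-2\eta_tq_t+\chi_t\eta_t^2Tq_t,\qquad\chi_t\in[1,3].$$

This is at least $-q_t/T$ for every $\eta_t$. If $\sum_t\mathbb Eq_t<\infty$, then $\mathbb EN_t\to0$, and summing gives $\sum_t\mathbb Eq_t\ge TN_0$. For $\eta_t=1/(3T)$ the increment is at most $-q_t/(3T)$, so $\sum_t\mathbb Eq_t\le3TN_0$. Finally, $\sup N_0/q_0=1/\lambda_{\min}(PA)$. ■

### A.2. The random rotation

We use four published facts.

- **(F1)** The eigenangles of a Haar element $U$ of $SO(d)$ equidistribute in probability, and $\operatorname{Tr}U$ is bounded in probability [5, 11].
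- **(F2)** If $f$ is $b$-Lipschitz on $SO(d)$ in Frobenius norm, $d\ge3$, and $Q$ is Haar, then $\Pr(|f(Q)-\mathbb Ef|>t)\le2e^{-cdt^2/b^2}$ [11, Chapter 5].
- **(F3)** A quadratic polynomial $F\not\equiv0$ in Gaussian variables satisfies $\Pr(|F|\le\epsilon\sqrt{\mathbb EF^2})\le C\sqrt\epsilon$ [2].
- **(F4)** If the increments of a centered process have subgaussian norm at most $b$ times the $L^2$ increments of a centered Gaussian process, then its expected supremum is at most $Cb$ times that of the Gaussian process. This is Talagrand's comparison inequality [14, §8.6].

We also use a **summation rule**, which needs no independence. *If $Z_k\ge0$ and $Z_k\gtrsim z_k$ uniformly in $k$, with $z_k\ge0$ deterministic, then $\sum Z_k\gtrsim\sum z_k$.* Indeed, suppose $\Pr(Z_k<cz_k)\le\delta$ for each $k$. By Markov's inequality, the failing indices carry at most half of $\sum z_k$ with probability at least $1-2\delta$.

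Let $\phi_k\in(-\pi,\pi)$ be the eigenangles of $U$. Call $k$ *marked* if $|\phi_k|\in[\pi/6,\pi/3]$. By (F1), with probability $1-o(1)$ at least $d/10$ indices are marked and $|\operatorname{Tr}U|\le\sqrt d$. We may represent $U=QU'Q^\top$ with $Q,U'$ independent and Haar. From now on we fix a $U'$ with these two properties and take probabilities over $Q$. Then $W=Q(U')^sQ^\top$.

The symmetric part of $W$ has eigenvalues $c_k=\cos(s\phi_k)$. For all $k$,

$$0\le c_k-\cos\phi_k\le\pi\gamma,\qquad0\le1-c_k\le\pi^2s^2/2.$$

For marked $k$ we also have $c_k-\cos\phi_k\ge c\gamma$, $1-c_k\ge cs^2$ and $c_k\ge\frac12$. Put $\tau=\operatorname{Tr}W/d=\sum_kc_k/d$. It follows that

$$\sum_kc_k^2\asymp d,\qquad\tau^2+\frac1d\asymp\gamma^2+\frac1d\asymp\gamma^2+\frac{s^2}d,\qquad1-\tau^2\asymp s^2.\tag{2}$$

**Lemma 9 (Entries)** *Let $v_{ij}=\gamma^2\mathbf 1\{i=j\}+s^2/d$. Uniformly in $i,j$, we have $\mathbb EW_{ij}^2\le Cv_{ij}$ and $W_{ij}^2\gtrsim v_{ij}$.*

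**Proof** Let $z$ be a standard Gaussian vector and $F=\sum_kc_kz_k^2$. The entry $W_{jj}$ has the law of $F/\|z\|^2$, and this ratio is independent of $\|z\|$. By (2),

$$\mathbb EF^2=d^2\tau^2+2\sum_kc_k^2\asymp d^2v_{jj}.$$

Dividing by $\mathbb E\|z\|^4=d(d+2)$ gives the upper bound on the diagonal, and (F3) gives the lower bound.

By invariance under the rotations that fix $e_j$,

$$We_j=W_{jj}e_j+\sqrt{1-W_{jj}^2}\;\xi,\tag{3}$$

where $\xi$ is a uniform unit vector in $e_j^\perp$, independent of $W_{jj}$. Always $1-W_{jj}^2\le\pi^2s^2$. Keeping only the marked terms in $\sum_k(1\mp c_k)z_k^2/\|z\|^2$ gives $1-W_{jj}\gtrsim s^2$ and $1+W_{jj}\gtrsim1$. For $i\ne j$ we have $\mathbb E\xi_i^2=1/(d-1)$ and $\xi_i^2\gtrsim1/d$, which completes the proof. ■

The same representation shows that $W_{jj}$ has mean $\tau$ and variance $O(1/d)$. By (F1), $\tau\to\sin(\pi s)/(\pi s)$. With (3), this gives the limits used in §3.1.

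The next lemma follows the standard proof of Chevet's inequality [14, §8.7].

**Lemma 10 (Norms)** *For deterministic positive diagonal $X,Y$, we have $\|X^{1/2}WY^{1/2}\|^2\lesssim\Phi(X,Y)$.*

**Proof** Write $W=\tau I+E$. By (2), $\tau^2\|XY\|\lesssim\Phi(X,Y)$. The matrix $\mathbb EW$ commutes with $SO(d)$, so it equals $\tau I$ and $\mathbb EE=0$. Also $\|E\|\le2\pi s$. For a fixed matrix $G$, the map $Q\mapsto\langle E,G\rangle$ is thus $4\pi s\|G\|_F$-Lipschitz.

Let $a$ and $b$ range over the images of the unit ball under $X^{1/2}$ and $Y^{1/2}$. Then

$$\|ab^\top-a'b'^\top\|_F\le\|Y\|^{1/2}\|a-a'\|+\|X\|^{1/2}\|b-b'\|.$$

By (F2), we can apply (F4), with factor $Cs/\sqrt d$, to $a^\top Eb$ and the Gaussian process $\|Y\|^{1/2}z^\top a+\|X\|^{1/2}z'^\top b$. Here $z,z'$ are independent standard Gaussian vectors. Hence

$$\mathbb E\|X^{1/2}EY^{1/2}\|\le\frac{Cs}{\sqrt d}\Big(\sqrt{\|Y\|\operatorname{Tr}X}+\sqrt{\|X\|\operatorname{Tr}Y}\Big).$$

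Markov's inequality finishes the proof. ■

### A.3. Proof of Theorem 2

We have

$$\lambda_{\max}(PA)=\|P^{1/2}W\Lambda^{1/2}\|^2,\qquad\lambda_{\min}(PA)^{-1}=\|P^{-1/2}W\Lambda^{-1/2}\|^2.\tag{4}$$

**Part 1: lower bounds.** Note that $D_i=\sum_jW_{ij}^2\lambda_j$ and $\hat D_i=\sum_jv_{ij}\lambda_j$. Lemma 9 and the summation rule give $\mathbb ED_i\le C\hat D_i$ and $D_i\gtrsim\hat D_i$. So $P_i\asymp\hat P_i$ for each $i$, with uniform constants.

The squared $(i,j)$ entry of either matrix in (4) is therefore $\gtrsim X_iv_{ij}Y_j$, where $(X,Y)$ is $(\hat P,\Lambda)$ or $(\hat P^{-1},\Lambda^{-1})$. Each of the three terms of $\Phi(X,Y)$ is at most some row sum or column sum of this deterministic array. Apply the summation rule to that row or column. Since the operator norm dominates every row and column norm, both lower bounds follow.

**Part 2: the trace.** The summation rule gives $\sum_iP_iD_i\gtrsim\sum_i\hat P_i\hat D_i$. The function $(y+\alpha)^{-p}$ is nonincreasing and $y(y+\alpha)^{-p}$ is nondecreasing, so

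$$P_iD_i\le\hat P_i\max(D_i,\hat D_i).\tag{5}$$

Summing and taking expectations gives the matching upper bound.

**Part 3: upper bounds.** Since $W=I+Q((U')^s-I)Q^\top$, the quantity $\sqrt{D_i}=\|\Lambda^{1/2}W^\top e_i\|$ is $2\pi s\sqrt\kappa$-Lipschitz in $Q$. Its mean is of order $\hat D_i^{1/2}$ by Part 1. Put $\beta=s^2\kappa(\log d)/d$. By (F2) and a union bound, with probability $1-o(1)$,

$$c\hat D_i-C\beta\le D_i\le C(\hat D_i+\beta)\qquad\text{for all }i.\tag{6}$$

Because $\hat D_i\ge s^2m$ and $\kappa\le dm$, we have $\beta\le L\hat D_i$. Thus $P^{-1}\preceq CL\hat P^{-1}$, and Lemma 10 bounds the second norm in (4).

For the first norm, call row $i$ *good* if $\hat D_i\ge C_0\beta$. For $C_0$ large, (6) gives $P_i\le C\hat P_i$ on good rows. By Lemma 10, the submatrix of good rows has squared norm $\lesssim\Phi(\hat P,\Lambda)$. If $L=1$, every row is good. Otherwise, (5) and (6) bound the squared Frobenius norm of the other rows by

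$$\sum_{i\text{ not good}}P_iD_i\le C\beta\operatorname{Tr}\hat P\le C(\log d)\,\Phi(\hat P,\Lambda).\qquad■$$

### A.4. Proofs of Corollary 3, Lemma 4 and Corollary 5

**Proof of Corollary 3** At $\gamma=0$ we have $\hat P=m^{-p}I$. The three deterministic quantities in Theorem 2 are then of order $\kappa m^{-p}$, $m^p$ and $dm^{1-p}$.

For fixed interior $\gamma$, $\hat D_i\asymp\lambda_i+m$. By Jensen's inequality and $\lambda_i+m\ge m$, we have $\operatorname{Tr}\hat D^{\,r}\asymp dm^r$ for all $r\in[-1,1]$. Also $\|\hat P\|\asymp m^{-p}$, $\|\hat P^{-1}\|\asymp\kappa^p$ and $\|\hat P^{-1}\Lambda^{-1}\|\asymp m^p$. The three quantities are now of order $\kappa m^{-p}$, $m^p+\kappa^p/h$ and $dm^{1-p}$. Multiplying gives the claim. ■

**Proof of Lemma 4** From $A\succeq I$ and $D\preceq\kappa I$ we get $\lambda_{\min}(PA)\ge\kappa^{-p}$. Let $n=\min(\kappa,d)$. Then $A\preceq nD$, since $A\preceq\kappa I\preceq\kappa D$ and $\operatorname{Tr}(D^{-1}A)=d$. By operator monotonicity of $y^p$,

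$$A\preceq\kappa^{1-p}A^p\preceq\kappa^{1-p}n^pD^p.$$

So $\lambda_{\max}(PA)\le\kappa^{1-p}n^p$. Finally, $\operatorname{Tr}(PA)=\sum_iD_i^{1-p}\le dm^{1-p}$. ■

**Proof of Corollary 5** Let $b_+$ and $b_-$ be the numerator and denominator of $\rho$. The bulk gives $\operatorname{Tr}\hat P/d\asymp\|\hat P\|=b_-^{-p}$ and $\operatorname{Tr}\Lambda^{-1}\asymp d$. The product $\hat P_i\lambda_i$ is nondecreasing in $\lambda_i$. Using $\gamma^2+s^2\asymp1$, we get

$$\Phi(\hat P,\Lambda)\asymp\kappa(b_+^{-p}+s^2b_-^{-p}),\qquad\Phi(\hat P^{-1},\Lambda^{-1})\asymp b_-^p+s^2b_+^p.$$

The product is $\kappa(\rho^{-p}+2s^2+s^4\rho^p)$. The middle term is at most the sum of the other two. ■

### A.5. Proof of Theorem 6

**Lower bounds.** Scale any diagonal $P$ so that $\lambda_{\min}(PA)=1$. Then $P^{-1}\preceq A\preceq K_\infty P^{-1}$, and so

$$D_i(A^{-1})_{ii}\le D_iP_i\le K_\infty.$$

By Lemma 9 and the summation rule,

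$$D_i(A^{-1})_{ii}\gtrsim(\gamma^2\lambda_i+s^2m)(\gamma^2/\lambda_i+s^2/h).$$

Summing over the bulk gives $K_1\gtrsim d(1+s^2m)$. Taking $i=1$ gives $K_\infty\gtrsim\gamma^2s^2\kappa$.

For small $\gamma$ we use sign flips, as in Bauer [1]. Every diagonal sign matrix $J$ satisfies $JAJ\preceq K_\infty P^{-1}\preceq K_\infty A$. Evaluate this at $We_d$, and choose $J_i$ to match the sign of $W_{i1}W_{id}$. This gives

$$K_\infty\ge\kappa\Big(\sum_i|W_{i1}W_{id}|\Big)^2\gtrsim s^4\kappa.$$

Together with $K_\infty\ge1$, we obtain $K_\infty\gtrsim1+s^2\kappa$. None of the random lower bounds depends on $P$.

**Upper bounds.** Let $\alpha=\pi^2s^2\kappa$. For every vector $y$, the norms $\|\Lambda^{1/2}W^\top y\|$ and $\|\Lambda^{1/2}y\|$ differ by at most $\sqrt\alpha\|y\|$. Hence

$$\tfrac13(\Lambda+\alpha I)\preceq A+\alpha I\preceq3(\Lambda+\alpha I).$$

Taking diagonals gives the same bounds for $D+\alpha I$. So $\frac19A\preceq D+\alpha I\preceq9(1+\alpha)A$, and $K_\infty\le81(1+\alpha)$.

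Now let $P=\Lambda^{-1}+s^2I$. From $\|\Lambda^{-1/2}W^\top y\|\le\|\Lambda^{-1/2}y\|+\pi s\|y\|$ we get $A^{-1}\preceq2\pi^2P$, so $\lambda_{\min}(PA)\ge1/(2\pi^2)$. Also $\mathbb E\operatorname{Tr}(PA)\le C\sum_iP_i\hat D_i\le Cd(1+s^2m)$. ■

### A.6. Proof of Proposition 7

In the identity basis $D$ is scalar, which gives the first claim. After the QR step, $A=I+(\kappa-1)ww^\top$ with $w=V^\top\mathbf 1/\sqrt d$. The first $j$ columns of $V$ and of $\Sigma$ have the same span. Put $b=1-1/d$. Since $\kappa^2=d$,

$$\sum_{i\le j}w_i^2=\max_{y\in\operatorname{span}(e_1,\dots,e_j)}\frac{(\mathbf 1^\top\Sigma y)^2}{d\|\Sigma y\|^2}=\max_y\frac{(\mathbf 1^\top y)^2}{\|y\|^2+b(\mathbf 1^\top y)^2}=\frac j{1+bj}.$$

Taking differences gives $w_j^2\asymp j^{-2}$, so $D_j\asymp1+\kappa/j^2$.

We have $(A^{-1})_{11}\ge1-w_1^2\ge\frac13$. Thus $D_1^p/3\le\lambda_{\min}(PA)^{-1}\le\kappa^p$. The trace $\sum_jD_j^{1-p}$ lies between $d$ and $d+\kappa$. Finally, $\lambda_{\max}(PA)$ is within 1 of $(\kappa-1)\sum_jw_j^2D_j^{-p}$. Splitting the sum at $j=\sqrt\kappa$ shows that this has order $\sqrt\kappa$ for $p=1$, and $\sqrt\kappa\log\kappa$ for $p=\frac12$. ■

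## Appendix B. Proof of Theorem 8 (barrier for Adam)

Let $P=D^{-1/2}$ and $N=\Delta^\top P^{-1}\Delta$. The hypothesis gives $h\le m\le\sqrt M$ and $\kappa\le\sqrt{Md}$. So $L=1$ for large $d$, and (6) gives $D_i\le C\hat D_i$ for all $i$. Call a diagonal matrix *admissible* if its entries lie in $[1/\sqrt3,1]$.

The main step is an inequality that holds for all admissible rescalings at once.

**Lemma 11** *Fix $\gamma\in[0,1)$. There are $c_1,C_1>0$ such that, with probability $1-o(1)$, every $\Delta$ and every admissible $S$ satisfy*

$$\Delta^\top Sg\ge c_1\|g\|^2-C_1\,g^\top Pg.$$

**Proof** Put $\mu=(1-\tau^2)/h$, which is bounded below by (2). For a large constant $n$, let $\mathcal I=\{i:\lambda_i>n\}$. Then $|\mathcal I|\le Md/n^2$. We first show that $A^{-1}$ is nearly scalar on these coordinates.

For a fixed unit vector $y$ supported on $\mathcal I$, let

$$f=\|\Lambda^{-1/2}W^\top y\|=(y^\top A^{-1}y)^{1/2}\in[0,1].$$

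As in (3), $W^\top y=ay+\sqrt{1-a^2}\,\xi$, with $\xi$ a uniform unit vector in $y^\perp$. Here $a$ has mean $\tau$, and $\xi^\top\Lambda^{-1}\xi$ has mean $1/h+O(1/d)$. Both have variance $O(1/d)$. Since $\|\Lambda^{-1/2}y\|\le n^{-1/2}$, we get $|\mathbb Ef-\sqrt\mu|\le n^{-1/2}+o(1)$, uniformly in $y$.

The function $f$ is 2-Lipschitz in $Q$. By (F2), for large $d$, $|f^2-\mu|\le6n^{-1/2}$ except with probability $2e^{-cd/n}$. The unit sphere on $\mathcal I$ has a $\frac14$-net of size at most $9^{Md/n^2}$. For $n$ large, a union bound gives, with probability $1-o(1)$,

$$\|(A^{-1})_{\mathcal I\mathcal I}-\mu I\|\le12n^{-1/2}\le\mu/2.$$

Split $g=g'+g''$ into its parts on and off $\mathcal I$. Since $\|A^{-1}S\|\le1$,

$$\Delta^\top Sg=g^\top A^{-1}Sg\ge\mu\big(\tfrac1{\sqrt3}-\tfrac12\big)\|g'\|^2-2\|g'\|\|g''\|-\|g''\|^2\ge c_1\|g\|^2-C\|g''\|^2.$$

Off $\mathcal I$ we have $D_i\le C(n+m)$, so $\|g''\|^2\le Cg^\top Pg$. ■

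**Proof of Theorem 8**

**Part 1: one step.** We claim that both updates satisfy

$$\sqrt q\,\mathbb Eu=PSg,\qquad\mathbb Eu_i^2=1,\qquad\omega:=\mathbb E[u^\top Au]\le3Md,$$

for an admissible $S$ that depends on $\Delta\ne0$. The middle identity is immediate. Let $r_i=g_i/\sqrt{qD_i}\in[-1,1]$ be the correlation of input coordinate $i$ with the residual.

For Adam, (1) gives $u=q^{-1/2}PS\hat g$ with $S_i=(1+2r_i^2)^{-1/2}$. Since $P_iS_i\le1$, it also gives $\omega\le3\operatorname{Tr}(PSAPSA)\le3\operatorname{Tr}A^2$.

For signSGD, the Gaussian arcsine identity gives $\mathbb Eu_i=\frac2\pi\arcsin r_i=S_ir_i$ with $S_i\in[2/\pi,1]$. It also gives $|\mathbb Eu_iu_j|\le|A_{ij}|/\sqrt{D_iD_j}\le|A_{ij}|$, so $\omega\le\operatorname{Tr}A^2$. This proves the claim.

Write $\eta=\zeta\sqrt q$, and mark values after the step by $+$. Given the past,

$$\mathbb EN^+-N=-2\zeta\,\Delta^\top Sg+\zeta^2q\operatorname{Tr}P^{-1},\qquad\mathbb Eq^+-q=-2\zeta\,g^\top PSg+\zeta^2q\,\omega.\tag{7}$$

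Here $d\le\operatorname{Tr}P^{-1}\le Md$. Since $A\succeq I$, we also have $\|\Delta\|^2\le q\le\|g\|^2$.

**Part 2: upper bound.** For $\gamma<1$, Lemma 11 gives

$$\Delta^\top Sg+\sqrt3C_1\,g^\top PSg\ge c_1q.$$

For $\gamma=1$ this holds with $c_1=1/\sqrt3$ and $C_1=0$, because $A$ is diagonal. By (7), the potential $\Psi=N+\sqrt3C_1q$ satisfies

$$\mathbb E\Psi^+-\Psi\le-2c_1\zeta q+Cd\zeta^2q.$$

Take $\zeta=c_1/(Cd)$ and sum over $t$. This gives $\mathcal T\le C'd(1+N_0/q_0)$.

Always $N_0/q_0\le\max_i\sqrt{D_i}\le\sqrt\kappa$. At $\gamma=0$ the ratio is bounded, since $D_i\le Cm$. At $\gamma=1$ it is at most 1, since $\Lambda^{1/2}\preceq\Lambda$.

**Part 3: lower bound for every step-size rule.** Let $0<\varepsilon\le1/(6M)$. For $\gamma<1$, apply Lemma 11 with the identity as the admissible matrix. This gives $\|g\|^2\le C(q+g^\top Pg)$. Hence every admissible $S$ satisfies

$$\Delta^\top Sg\le\sqrt q\,\|g\|\le\sqrt{Cq(q+g^\top PSg)}\le\varepsilon\,g^\top PSg+C_\varepsilon q.$$

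For $\gamma=1$ the final bound holds because $\Delta^\top Sg\le q$.

Now use the potential $\Psi=N-\varepsilon q$. By (7), for every $\zeta\ge0$,

$$\mathbb E\Psi^+-\Psi\ge-2C_\varepsilon\zeta q+\tfrac12d\zeta^2q\ge-\frac{2C_\varepsilon^2}{d}\,q.$$

If a rule has $\sum_t\mathbb Eq_t<\infty$, then $\mathbb E\Psi_t\to0$, since $|\Psi|\le\sqrt\kappa\,q$. Summing over $t$ gives

$$\mathcal T(\Delta_0)\ge\frac d{2C_\varepsilon^2}\Big(\frac{N_0}{q_0}-\varepsilon\Big).\tag{8}$$

A bottom eigenvector of $A$ has $N_0/q_0\ge1$, which gives the lower bound at both endpoints.

For fixed interior $\gamma$, take $\theta^{(0)}-\theta^*=e_1$. Then $q_0=\Sigma_{11}\lesssim m\lesssim1$. The first coordinate of $\Delta_0$ is $(U^\gamma)_{11}$. Its square is $\gtrsim1$ by Lemma 9, with $\gamma$ and $s$ exchanged. Also $D_1\gtrsim\kappa$. So for each $\delta>0$ there is $c>0$ such that $N_0/q_0\ge c\sqrt\kappa$ with probability at least $1-\delta$ for large $d$. Choosing $\varepsilon\le c/2$ in (8) gives $\mathcal T\gtrsim d\sqrt\kappa$. ■
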